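# A Short Proof of Bock's Theorem on Shifting Towards a Hypersphere, in Four or More Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A location vector $\theta$ in $\mathbb R^p$ is estimated from an observation $X$ with density $f(\|x-\theta\|)$, under a nondecreasing concave function of squared error. For $p\ge5$, Bock showed that an estimator which has finite risk and equals $X$ outside a given ball is improved by a suitably bounded shift towards the ball. A short, self-contained proof is given, with the same three bounds on the shift: one for general $f$, one for nonincreasing $f$, and one under a monotonicity condition on a tail ratio. Under the moment conditions that make the risk of $X$ and these bounds finite and the bounds positive, the proof works for $p\ge4$. It also dispenses with one of Bock's two monotonicity conditions on the shrinkage function.

*Key Words and Phrases.* Shrinkage towards a ball, concave loss, spherical mean, covariance inequality, minimaxity.

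*AMS subject classifications.* Primary 62C20; Secondary 62H12.

## Section 1. Introduction

Let $X$ have density $f(\|x-\theta\|)$ on $\mathbb R^p$, where $p\ge4$. An estimator $\delta$ of $\theta$ is judged by its risk
$$\mathcal R(\theta,\delta)=E_\theta[\ell(\|\delta(X)-\theta\|^2)],$$
where $\ell$ is nonnegative, nondecreasing and concave, with right derivative $\ell'$. It is assumed throughout that
$$E_0[\ell(\|X\|^2)]<\infty,\qquad 0<E_0[\|X\|^{-2}\ell'(\|X\|^2)]<\infty .$$
Since $\ell'$ is nonincreasing, it follows that $0<E_0[\ell'(\|X\|^2)]<\infty$.

Suppose that $\theta$ is thought to lie in a certain ball. The main theorem of Bock [2, Theorem 4] says that, for $p\ge5$, the risk is reduced by moving an observation which falls outside the ball a suitable distance towards it. Her proof shows that a certain spherical mean is monotone in the radius, by differentiating it and examining a series of cases and subcases (Lemmas 5 and 6 of [2]). That fact is then inserted into three separate dominance arguments, which rest on Brandwein [3], on Brandwein and Strawderman [4], [5], and on her own Theorems 1 and 3.

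Shorter proofs for shrinkage towards a point were later obtained from the divergence theorem; see Brandwein and Strawderman [6], [7] and Hobbad, Marchand and Ouassou [9]. They require a nonnegative superharmonic function which would here have to vanish on the ball. By the minimum principle it would vanish everywhere, so those proofs do not apply to a ball of positive radius.

The present proof makes two simplifications.

1. The spherical mean is reduced to dimension four. There it has a formula from which monotonicity can be read directly, with no differentiation in the radius.
2. The three dominance arguments become one. Two lower bounds for the cross term in the risk are averaged, and the three constants correspond to three choices of weight.

To my knowledge these two steps are new. The remaining ideas are borrowed. Reweighting the density by $\ell'$ comes from [5], the tail ratio $Q$ from Berger [1], and the use of the divergence theorem on balls from [6]. Applying the covariance inequality to monotone spherical means goes back to [3] and [4]. The measure $\nu$ below and the passage from a point to a ball are Bock's. No result of these papers is assumed.

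Section 2 treats shrinkage towards a point. Section 3 deduces Bock's theorem for $p\ge4$ and any nondecreasing shrinkage function within her bounds. The Appendix contains three lemmas.

## Section 2: Nondecreasing shrinkage towards a point

### Subsection 2a: Three bounds on the shrinkage

Define
$$\kappa=\frac{E_0[\ell'(\|X\|^2)]}{E_0[\|X\|^{-2}\ell'(\|X\|^2)]},\qquad w(t)=\frac{\ell'(t^2)f(t)}{E_0[\ell'(\|X\|^2)]},$$
so that $w(\|z\|)$ is a probability density on $\mathbb R^p$. For $t>0$ with $w(t)>0$, put
$$Q(t)=\frac1{w(t)}\int_t^\infty u\,w(u)\,du .$$
The bound on the shrinkage is $C=2c^*\kappa$, where $c^*$ is given by any one of the following cases that applies.

**Case 0.** The density $f$ is arbitrary, and $c^*=(p-2)/p$.

**Case A.** The density $f$ is nonincreasing, and $c^*=p/(p+2)$.

**Case B.** The function $w$ is nonincreasing, $Q$ is nondecreasing on $\{w>0\}$, and $c^*=1$.

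These constants were introduced in [3], [4] and [2], respectively. Note that $w$ is nonincreasing in Case A as well, because $\ell'$ is. In Case B, Bock takes $w$ to be differentiable, with negative derivative wherever it is positive. Such a function is nonincreasing.

### Subsection 2b: One risk inequality for the three cases

**Theorem 1.** *Assume $p\ge4$ and the conditions of Section 1, and let $C$ be given by Case 0, A or B. Let $\rho$ be nondecreasing on $(0,\infty)$ with $0\le\rho\le C$, and put*
$$g(x)=\frac{\rho(\|x\|^2)}{\|x\|^2}\,x,\qquad \delta_\rho(X)=X-g(X).$$
*Then for every $\theta$,*
$$\mathcal R(\theta,\delta_\rho)\le \mathcal R(\theta,X)-\Gamma(\theta),$$
*where*
$$\Gamma(\theta)=E_\theta\left[\ell'(\|X-\theta\|^2)\,\frac{\rho(\|X\|^2)\{C-\rho(\|X\|^2)\}}{\|X\|^2}\right]\ge0 .$$

**Remark.** For $p\ge4$ this gives Cases A and B of Theorem 3 of [2], without the condition that $\rho(t)/t$ be nonincreasing. The results of [2] for nonincreasing $Q$ and for $p=3$ play no part in the hypersphere theorem and are not treated here.

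**Proof of Theorem 1.** Fix $\theta$, and let $U$ be uniform on the unit sphere, whose area is denoted by $\alpha_p$. For $R>0$ define
$$h(R)=R^2\,E\left[\frac{\rho(\|\theta+RU\|^2)}{\|\theta+RU\|^2}\right],\qquad H(R)=E[RU\cdot g(\theta+RU)].\tag{1}$$
Let $T$ have density $\alpha_pt^{p-1}w(t)$. Then $E[T^{-2}]=1/\kappa$, so
$$\nu(dt)=\kappa\,\alpha_p\,t^{p-3}w(t)\,dt$$
is a probability measure on $(0,\infty)$.

With $Z=X-\theta$, concavity gives
$$\ell(\|Z-g(X)\|^2)-\ell(\|Z\|^2)\le\ell'(\|Z\|^2)\{\|g(X)\|^2-2Z\cdot g(X)\}.$$
Each term on the right is integrable. Indeed, Lemma 2 with $\rho\equiv1$ shows that $\|Z\|^2/\|X\|^2$, and hence $\|Z\|/\|X\|$, has conditional mean at most 1 given $\|Z\|$. Write $\rho^2=C\rho-\rho(C-\rho)$ and take expectations. Since $C\,E[h(T)/T^2]=2c^*\int h\,d\nu$, the result is
$$\mathcal R(\theta,\delta_\rho)-\mathcal R(\theta,X)+\Gamma(\theta)\le 2E_0[\ell'(\|X\|^2)]\left\{c^*\!\int h\,d\nu-E[H(T)]\right\}.$$
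It remains to prove that
$$E[H(T)]\ge c^*\!\int h\,d\nu.\tag{2}$$

Put $\omega_0(t)=(p-2)t^2/(p\kappa)$. Lemma 3(b) gives
$$E[H(T)]\ge\int\omega_0h\,d\nu,\qquad\text{and}\qquad \int\omega_0\,d\nu=\frac{p-2}{p}.\tag{3}$$
In Cases A and B, put also $\omega_1(t)=(p-2)Q(t)/\kappa$. In these cases $\int_t^\infty uw(u)\,du$ vanishes wherever $w(t)$ does. Thus Lemma 3(a) and Tonelli's theorem give
$$E[H(T)]\ge(p-2)\alpha_p\int_0^\infty u\,w(u)\int_0^u t^{p-3}h(t)\,dt\,du=\int\omega_1h\,d\nu.\tag{4}$$
The equality in (4), with $h$ replaced by 1, shows that $\int\omega_1\,d\nu=1$.

Now choose
$$\omega=\omega_0\ \ \text{(Case 0)},\qquad \omega=\frac{p\,\omega_0+2\,\omega_1}{p+2}\ \ \text{(Case A)},\qquad \omega=\omega_1\ \ \text{(Case B)}.$$
In each case $\int\omega\,d\nu=c^*$ and $E[H(T)]\ge\int\omega h\,d\nu$.

Moreover, $\omega$ is nondecreasing on $\{w>0\}$. This is immediate in Cases 0 and B. In Case A, $\omega$ is a positive multiple of $t^2+2Q(t)$, and for $s<t$ with $w(t)>0$,
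$$Q(s)=\int_s^t u\,\frac{w(u)}{w(s)}\,du+\frac{w(t)}{w(s)}\,Q(t)\le\frac{t^2-s^2}{2}+Q(t).$$
By Lemma 2, $h$ is bounded and nondecreasing. Lemma 1 therefore gives $\int\omega h\,d\nu\ge c^*\int h\,d\nu$, which proves (2). q.e.d.

## Section 3. Shifting towards a hypersphere

Let $K=\{x:\|x-\beta\|\le G\}$, where $G\ge0$. For $X$ outside $K$, let $P(X)$ be the point of $K$ nearest to $X$, and let $d=\|X-P(X)\|$.

**Theorem 2.** *Assume $p\ge4$ and the conditions of Section 1, and let $C$ be given by Case 0, A or B. Let $r$ be nondecreasing on $(0,\infty)$ with $0\le r\le C$. Given an estimator $\delta_0$ which equals $X$ outside $K$, define*
$$\delta(X)=\begin{cases}\delta_0(X),&X\in K,\\[4pt] X-\dfrac{r(d^2)}{d(d+G)}\,(X-P(X)),&X\notin K.\end{cases}$$
*Then $\mathcal R(\theta,\delta)\le\mathcal R(\theta,\delta_0)$ for every $\theta$, so $\delta$ is minimax whenever $\delta_0$ is. If in addition $\delta_0$ has finite risk and $0<r<C$ on some open interval, then $\delta$ dominates $\delta_0$.*

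**Remarks.** (1) This contains Theorem 4 of [2] and the remark after it on non-strict bounds. That theorem assumes further that $p\ge5$ and that
$$r([t^{1/2}-G]^2)/t\ \text{ is nonincreasing for } t>G^2.\tag{5}$$
Finite risk is implicit in its claim of strict improvement, since $\delta$ has infinite risk wherever $\delta_0$ does.

(2) The statement in the report version of [2] has two misprints. The conditions $X\in K$ and $X\notin K$ are interchanged, and Case A reads "nondecreasing" for "nonincreasing". The form above is the one used in Bock's proof.

**Example.** Take $\delta_0(X)=X$ and $r(d^2)=\min\{C,\,d(d+G)\}$. Outside $K$ this gives the positive part estimator proposed in [2],
$$\delta(X)=P(X)+\left[1-\frac{C}{d(d+G)}\right]^+(X-P(X)).$$
Under the assumptions of Theorem 2 it dominates $X$. When $G>0$ this $r$ does not satisfy (5), since the ratio there equals $1-Gt^{-1/2}$ for $t$ just above $G^2$. Removing (5) thus brings the example within the theorem.

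**Proof of Theorem 2.** Translate so that $\beta=0$. Outside $K$ we have $\|X\|=d+G$ and $X-P(X)=dX/\|X\|$. Put
$$\rho(t)=0\ \ (t\le G^2),\qquad \rho(t)=r([t^{1/2}-G]^2)\ \ (t>G^2).$$
This $\rho$ is nondecreasing, with $0\le\rho\le C$.

On $K$ we have $\delta=\delta_0$ and $\delta_\rho=X$. Outside $K$ we have $\delta=\delta_\rho$ and $\delta_0=X$. Hence
$$\mathcal R(\theta,\delta)+\mathcal R(\theta,X)=\mathcal R(\theta,\delta_0)+\mathcal R(\theta,\delta_\rho).$$
Since $\mathcal R(\theta,X)$ is finite, Theorem 1 gives $\mathcal R(\theta,\delta)\le\mathcal R(\theta,\delta_0)-\Gamma(\theta)$. Finally, by Tonelli's theorem,
$$\int\Gamma(\theta)\,d\theta=E_0[\ell'(\|X\|^2)]\int\frac{\rho(\|x\|^2)\{C-\rho(\|x\|^2)\}}{\|x\|^2}\,dx .$$
If $0<r<C$ on an open interval, the right side is positive, so $\Gamma(\theta)>0$ for some $\theta$. q.e.d.

## Appendix

In Lemmas 2 and 3, $p\ge4$, $a=\|\theta\|$, and $\rho$ is any bounded, nonnegative, nondecreasing function on $(0,\infty)$. The functions $h$ and $H$ are defined by (1).

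**Lemma 1** (the covariance inequality). *Let $\phi$ and $\chi$ be nondecreasing on a set carrying the real random variable $S$, with $\phi$ bounded and $\chi(S)$ integrable. Then $E[\phi(S)\chi(S)]\ge E[\phi(S)]\,E[\chi(S)]$.*

**Proof.** For an independent copy $S'$, take the expectation of $\{\phi(S)-\phi(S')\}\{\chi(S)-\chi(S')\}\ge0$. q.e.d.

**Lemma 2.** *The function $h$ is nondecreasing, and $0\le h\le\sup\rho$.*

**Proof.** If $a=0$, then $h(R)=\rho(R^2)$ and there is nothing to prove. Assume $a>0$.

*Dimension four.* The angle $\psi$ between $U$ and $-\theta$ has density $(2/\pi)\sin^2\psi$ on $(0,\pi)$. Consider the triangle in which sides of lengths $R$ and $a$ enclose the angle $\psi$. Its third side $s=\|\theta+RU\|$ and its altitude $y$ onto that side satisfy
$$s^2=R^2+a^2-2aR\cos\psi,\qquad sy=aR\sin\psi,\qquad ds=y\,d\psi .$$
Therefore
$$h(R)=\frac{2}{\pi a^2}\int_0^\pi\rho(s^2)\,y^2\,d\psi=\frac{2}{\pi a^2}\int_{|R-a|}^{R+a}\rho(s^2)\,y\,ds .$$

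The altitude is at most $\min(a,R)$. For $0<v<\min(a,R)$, put $R_v=\sqrt{R^2-v^2}$ and $a_v=\sqrt{a^2-v^2}$. From $4s^2y^2=4a^2R^2-(s^2-R^2-a^2)^2$ one obtains
$$4s^2(y^2-v^2)=\{(R_v+a_v)^2-s^2\}\{s^2-(R_v-a_v)^2\}.$$
Thus $y>v$ exactly when $|R_v-a_v|<s<R_v+a_v$. This interval lies within the range of $s$, because $R_v^2-a_v^2=R^2-a^2$ and $R_v+a_v<R+a$. Writing $y=\int_0^y dv$ and changing the order of integration gives
$$h(R)=\frac{2}{\pi a^2}\int_0^{\min(a,R)}\int_{|R_v-a_v|}^{R_v+a_v}\rho(s^2)\,ds\,dv .$$

The function $\tilde\rho(s)=\operatorname{sign}(s)\rho(s^2)$, with $\tilde\rho(0)=0$, is odd and nondecreasing on the whole line. By oddness, the inner integral equals
$$\int_{-a_v}^{a_v}\tilde\rho(R_v+x)\,dx .$$
As $R$ increases, $R_v$ increases and $a_v$ stays fixed. So the inner integral, which is nonnegative, is nondecreasing in $R$, and so is the range of $v$. Hence $h$ is nondecreasing. The inner integral is also at most $2a_v\sup\rho$, and $\int_0^a2a_v\,dv=\pi a^2/2$. Hence $h\le\sup\rho$.

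*Higher dimensions.* Let $e$ be the first coordinate vector. Both $\|\theta+RU\|^2$ and $\|Re+aU\|^2$ are distributed as $R^2+a^2+2aRU_1$. Write $aU=(W,W')$ with $W\in\mathbb R^4$, and put $b=\|W'\|^2$. Given $W'$, the vector $W$ is uniform on the sphere of radius $\sqrt{a^2-b}$ in $\mathbb R^4$, and
$$\frac{\rho(\|Re+aU\|^2)}{\|Re+aU\|^2}=\frac{\rho_b(\|Re+W\|^2)}{\|Re+W\|^2},\qquad\text{where }\ \rho_b(t)=\frac{t}{t+b}\,\rho(t+b).$$
Each $\rho_b$ is nonnegative, nondecreasing and at most $\sup\rho$. The distribution of $W'$ does not involve $R$. So $h$ is an average of functions covered by the four-dimensional case. q.e.d.

**Lemma 3.** *For almost every $R>0$,*

(a) $\displaystyle H(R)\ge(p-2)R^{2-p}\int_0^Rt^{p-3}h(t)\,dt$, *with equality when $\rho\equiv1$;*

(b) $\displaystyle H(R)\ge\frac{p-2}{p}\,h(R)$.

**Proof.** Take $R\ne a$, so that the sphere $\|x-\theta\|=R$ misses the origin.

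(a) If $\rho$ is smooth, then for $x\ne0$,
$$\operatorname{div}g(x)=(p-2)\frac{\rho(\|x\|^2)}{\|x\|^2}+2\rho'(\|x\|^2)\ge(p-2)\frac{\rho(\|x\|^2)}{\|x\|^2},$$
with equality when $\rho\equiv1$. Apply the divergence theorem on the ball $\|x-\theta\|\le R$. The origin contributes nothing, since the flux through a sphere of radius $\varepsilon$ about it is $O(\varepsilon^{p-2})$. The flux out of the ball is $\alpha_pR^{p-2}H(R)$. The integral of $\rho(\|x\|^2)/\|x\|^2$ over the ball is $\alpha_p\int_0^Rt^{p-3}h(t)\,dt$. This proves (a) for smooth $\rho$.

In general, apply this to $\rho_n(t)=\int\rho(t+u/n)k(u)\,du$, where $k$ is a smooth probability density supported in $(0,1)$. The $\rho_n$ are smooth, nonnegative, nondecreasing and uniformly bounded, and they converge to $\rho$ outside a countable set. Hence $\rho_n(\|x\|^2)\to\rho(\|x\|^2)$ almost everywhere on almost every sphere centered at $\theta$. Dominated convergence gives (a).

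(b) Write $h_1$ and $H_1$ for the functions (1) when $\rho\equiv1$. The function $\|x\|^{-2}$, with value $+\infty$ at the origin, is superharmonic: elsewhere its Laplacian is $-2(p-4)\|x\|^{-4}\le0$. Spherical means of a superharmonic function are nonincreasing in the radius (see, for example, [8, Theorem A.4]). So $h_1(t)/t^2$ is nonincreasing, and the equality in (a) gives
$$H_1(R)=(p-2)R^{2-p}\int_0^Rt^{p-1}\,\frac{h_1(t)}{t^2}\,dt\ge\frac{p-2}{p}\,h_1(R).$$

On the sphere $\|x-\theta\|=R$, both $\rho(\|x\|^2)$ and
$$(x-\theta)\cdot x=\tfrac12(\|x\|^2+R^2-a^2)$$
are nondecreasing functions of $\|x\|$. Give the sphere the probability density $R^2\|x\|^{-2}/h_1(R)$ relative to the uniform distribution. These two functions then have means $h/h_1$ and $R^2H_1/h_1$, and their product has mean $R^2H/h_1$. By Lemma 1,
$$H(R)\ge h(R)\,\frac{H_1(R)}{h_1(R)}\ge\frac{p-2}{p}\,h(R).$$
q.e.d.
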